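# Extremality of stabilizer bases: a Kneser theorem for quantum convolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the rank, or equivalently the max-entropy, of the convolution of two $n$-qudit states can be. The local dimension $d$ is prime, and the convolution is the discrete beam splitter with nonzero parameters. We prove a Kneser inequality whose correction term counts the Pauli symmetries of the output support. It implies that either the output rank is at least the sum of the input ranks, or the output support is a classical sumset in a stabilizer basis. We obtain the exact minimal output rank, and quantum Cauchy–Davenport and Vosper theorems for one qudit. States built from theta functions show that the threshold in the dichotomy is sharp. For fixed $d$, we show that if self-convolution multiplies the rank by at most $K$, then the support is covered by polynomially many (in $K$) translates of a stabilizer code of no larger dimension. Finally, the max-entropy reaches its limit after at most $n(d-1)^2$ convolutions, for every input state.

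## I. Introduction

Stabilizer states are the basic objects of quantum error correction [1], and they behave in many ways like Gaussian states. In odd dimension, they are the only pure states with a nonnegative Wigner function [2]. They are also the limits in the central limit theorem for the quantum convolution $\boxtimes$ of Bu, Gu and Jaffe [3, 4].

Bu [5] studied their extremality from two directions. One is a family of uncertainty principles for the max-entropy $S_{\max}(\rho)=\log\operatorname{Rank}(\rho)$. The other is the behavior of information measures under convolution. On a cyclic group of prime order these subjects are linked, since Tao's uncertainty principle implies the Cauchy–Davenport bound on the support of a convolution [6]. This suggests the question of the present work: how small can the max-entropy of $\rho\boxtimes\sigma$ be, and which states make it small?

For diagonal states, this is a question about sumsets, answered by the theorems of Cauchy–Davenport, Kneser and Vosper [7–9]. General states have a continuum of possible supports, and interference could conceivably give a smaller output rank than any pair of sets does. To our knowledge, the best general bound has been
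$$\operatorname{Rank}(\rho\boxtimes\sigma)\ge\max\{\operatorname{Rank}(\rho),\operatorname{Rank}(\sigma)\},$$
which follows from the entropy inequalities of [4]. A bound of this form, with its equality cases, is also known for subfactors [10]. A quantum Ruzsa divergence and an entropic inverse sumset theorem appear in [11], and submodularity of the von Neumann entropy under convolution is proved in [12].

We show that the ranks add, unless the output support is a sumset in a stabilizer basis. In particular, interference never beats the classical minimum. The threshold is exact: at an output rank equal to the sum of the input ranks, there are examples with no Pauli symmetry at all. We then describe the states whose rank grows by a bounded factor, and we bound the time after which the rank stops growing.

Our method assigns to the support of a state a linear code on phase space. Quantum convolution becomes the pointwise product of codes, and the multipliers of a code are spanned by the Pauli symmetries of the support. This lets us use the Kneser theorem for codes of Mirandola and Zémor [13], which builds on work of Hou, Leung and Xiang [14]; see also [15]. The covering theorem also uses the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [16].

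## II. Preliminary

Let $d$ be an odd prime, $\omega=e^{2\pi i/d}$, and $N=d^n$. The Hilbert space of $n$ qudits is $\mathbb C^N$, and their phase space is $V=\mathbb Z_d^n\times\mathbb Z_d^n$. With $X|k\rangle=|k+1\rangle$ and $Z|k\rangle=\omega^k|k\rangle$ on each qudit, the Pauli operators are $w(p,q)=\omega^{-p\cdot q/2}Z^pX^q$, where division is in $\mathbb Z_d$. They form a basis of the operators on $\mathbb C^N$ and satisfy
$$w(x)w(y)=\omega^{[x,y]/2}\,w(x+y)=\omega^{[x,y]}\,w(y)w(x),$$
where $[(p,q),(p',q')]=p\cdot q'-p'\cdot q$. Complements $H^\perp$ are taken with respect to this form.

A subspace $I\le V$ is isotropic if $I\subseteq I^\perp$. The joint eigenspaces of $w(I)$ are stabilizer codes of dimension $N/|I|$, and they are Pauli translates of one another. An isotropic subspace $\Lambda$ of size $N$ is called Lagrangian. It defines the *stabilizer basis*
$$|a\rangle_\Lambda=w(a)|0\rangle_\Lambda,\qquad a\in V/\Lambda\cong\mathbb Z_d^n,$$
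up to phases, where $|0\rangle_\Lambda$ is the unit vector fixed by $w(\Lambda)$.

The support of a state $\rho$ is its range, and its characteristic function is $\Xi_\rho(x)=\operatorname{Tr}[\rho\,w(x)^\dagger]$. The set $G_\rho=\{x:|\Xi_\rho(x)|=1\}$ is the isotropic subspace of those $x$ for which $w(x)$ acts as a scalar on the support. The mean state $\mathcal M(\rho)$ is the maximally mixed state on the corresponding stabilizer code [3, 5]. Its rank is $N/|G_\rho|$.

Fix nonzero $s,t\in\mathbb Z_d$ with $s^2+t^2=1$. Such parameters exist for every prime $d\ge7$. The convolution is
$$\rho\boxtimes\sigma=\operatorname{Tr}_2\big[U(\rho\otimes\sigma)U^\dagger\big],\qquad U|i,j\rangle=|si+tj,\,-ti+sj\rangle .$$
It satisfies $\Xi_{\rho\boxtimes\sigma}(x)=\Xi_\rho(sx)\,\Xi_\sigma(tx)$ [3, 4]. We put $\boxtimes_0\rho=\rho$ and $\boxtimes_L\rho=(\boxtimes_{L-1}\rho)\boxtimes\rho$.

We also need the Pauli operators that preserve a support without necessarily acting on it as scalars. The *symmetry group* of a state $\tau$ is
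$$\operatorname{Sym}(\tau)=\{y\in V:\ w(y)\operatorname{supp}\tau=\operatorname{supp}\tau\}.$$
For a subspace $H\le V$, the twirl of $\rho$ is
$$\rho_H=\frac1{|H|}\sum_{y\in H}w(y)\rho\,w(y)^\dagger .$$
If $\rho$ has support $E$, then $\rho_H$ has support $HE:=\sum_{y\in H}w(y)E$. In particular, $\operatorname{Rank}(\rho_H)\ge\operatorname{Rank}(\rho)$.

## III. Main results

Throughout this section, $d$, $s$ and $t$ are as in Section II. The proofs are in the appendices.

***Extremality of stabilizer bases for the max-entropy.—*** We begin with the general inequality.

**Theorem 1 (Quantum Kneser theorem).** *Given $n$-qudit states $\rho$ and $\sigma$, let $H=\operatorname{Sym}(\rho\boxtimes\sigma)$. Then*
$$\operatorname{Rank}(\rho\boxtimes\sigma)\ \ge\ \operatorname{Rank}(\rho_H)+\operatorname{Rank}(\sigma_H)-\frac{|H|}{d^n}.$$
*Moreover, $\rho_H\boxtimes\sigma_H$ and $\rho\boxtimes\sigma$ have the same support.*

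For diagonal states, $H$ contains every $Z$-type operator, and $|H|/d^n$ is the number of periods of the output set. The statement is then Kneser's theorem in $\mathbb Z_d^n$. For general states, the correction term can be smaller than one. Combining this with a divisibility argument gives our main result.

**Theorem 2 (Ranks add outside the classical case).** *Suppose that $n$-qudit states $\rho$ and $\sigma$ satisfy*
$$\operatorname{Rank}(\rho\boxtimes\sigma)<\operatorname{Rank}(\rho)+\operatorname{Rank}(\sigma).$$
*Then there is a stabilizer basis $\{|a\rangle_\Lambda\}$ such that*
$$\operatorname{supp}(\rho\boxtimes\sigma)=\operatorname{span}\{|c\rangle_\Lambda:\ c\in sA+tB\},$$
*where $A$ and $B$ are the sets of outcomes of positive probability when $\rho$ and $\sigma$ are measured in this basis.*

The hypothesis involves only three integers. It nevertheless forces a stabilizer basis in which both inputs can be completely dephased without enlarging the output support.

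We can also compute the smallest possible max-entropy of the output.

**Proposition 3 (Minimal output rank).** *For $1\le k,l\le d^n$, the minimum of $\operatorname{Rank}(\rho\boxtimes\sigma)$ over $n$-qudit states of ranks $k$ and $l$ is*
$$\mu(k,l)=\min_{0\le j\le n}d^j\Big(\Big\lceil\frac k{d^j}\Big\rceil+\Big\lceil\frac l{d^j}\Big\rceil-1\Big).$$
*It is attained by states that are diagonal in the computational basis.*

The function $\mu$ is the known minimal size of a sumset in $\mathbb Z_d^n$ [17]. The content of the proposition is that it remains the minimum over all quantum states. In Appendix A, we prove Theorem 1 and Proposition 3 for any number of inputs and any prime $d$. That version includes the qubit convolution of [18].

**Example: One qudit.** For $n=1$, we obtain a simple bound and can identify its extremizers.

**Proposition 4 (Quantum Cauchy–Davenport and Vosper theorems).** *Given single-qudit states $\rho$ and $\sigma$ of ranks $k$ and $l$, we have*
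$$\operatorname{Rank}(\rho\boxtimes\sigma)\ge\min\{d,\ k+l-1\}.$$
*Suppose that $k,l\ge2$ and $k+l<d$. Then equality holds iff both supports are spanned by vectors of one stabilizer basis, with label sets $A$ and $B$ such that $sA$ and $tB$ are arithmetic progressions with a common difference.*

**Example: Theta functions.** The strict inequality in Theorem 2 cannot be relaxed. For $0<\beta<1$, consider the periodized Gaussians
$$e_j=\sum_{u\equiv j\ (\mathrm{mod}\ k)}\beta^{u^2/k}\,|s^{-1}u\rangle,\qquad f_j=\sum_{v\equiv j\ (\mathrm{mod}\ l)}\beta^{v^2/l}\,|t^{-1}v\rangle .\tag{1}$$
The sums run over integers, and the labels are reduced modulo $d$. The amplitudes are values of theta functions.

**Proposition 5 (Sharpness of the threshold).** *Let $n=1$, and let $k,l\ge1$ satisfy $k+l<d$ and $kt^2\equiv ls^2\pmod d$. Let $\rho$ and $\sigma$ have supports $\operatorname{span}\{e_j\}$ and $\operatorname{span}\{f_j\}$. For all sufficiently small $\beta>0$, their ranks are $k$ and $l$, and*
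$$\operatorname{Rank}(\rho\boxtimes\sigma)=k+l,\qquad \operatorname{Sym}(\rho\boxtimes\sigma)=\{0\}.$$

This output support is not spanned by vectors of any one stabilizer basis. Suitable ranks exist for every beam splitter, since one can take $k=1$ and $l\equiv t^2/s^2$. When $s^2=t^2$, every $k=l<d/2$ is allowed.

***States with slow rank growth.—*** Above the threshold, a polynomial form of the classical structure survives.

**Theorem 6 (Covering by stabilizer codes).** *There is an absolute constant $C$ with the following property. If an $n$-qudit state satisfies $\operatorname{Rank}(\rho\boxtimes\rho)\le K\operatorname{Rank}(\rho)$, then its support lies in the sum of at most $(2K)^{Cd^4}$ Pauli translates of one stabilizer code of dimension at most $\operatorname{Rank}(\rho)$.*

Conversely, a cover by $M$ such translates gives $\operatorname{Rank}(\rho\boxtimes\rho)\le M^2\operatorname{Rank}(\rho)$, because the two input syndromes determine the output syndrome.

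For a pure state $\psi$, one can take $K$ to be the Schmidt rank of $U(\psi\otimes\psi)$. The theorem then writes $\psi$ as a superposition of at most $(2K)^{Cd^4}$ vectors of one stabilizer basis. The polynomial Freiman–Ruzsa theorem has been used before, in stabilizer testing, to find a stabilizer state with large overlap [19]. Here the hypothesis concerns the rank, and the conclusion is an exact decomposition. Table I collects these results.

| Output rank, for input ranks $k,l$ | Conclusion |
|---|---|
| less than $\mu(k,l)$ | impossible |
| less than $k+l$ | the output support is a sumset in a stabilizer basis |
| equal to $k+l$ | examples with no Pauli symmetry exist, for the ranks in Proposition 5 |
| at most $Kk$, with $\sigma=\rho$ | $(2K)^{Cd^4}$ translates of a stabilizer code of dimension at most $k$ cover the input support |

*Table I. Structure of the supports according to the output rank.*

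***Growth of the max-entropy under repeated convolution.—*** The convergence rates in the central limit theorems of [3, 11] are governed by the magic gap of the state, which can be arbitrarily small. For the max-entropy, we obtain bounds that do not involve this gap.

**Theorem 7 (Growth and termination).** *Given an $n$-qudit state $\rho$ and $L\ge0$, we have*
$$\operatorname{Rank}(\boxtimes_L\rho)\ \ge\ \min\Big\{\operatorname{Rank}(\mathcal M(\rho)),\ \Big(1+\frac L2\Big)\operatorname{Rank}(\rho)\Big\}.$$
*Moreover, $S_{\max}(\boxtimes_L\rho)=S_{\max}(\mathcal M(\rho))$ for every $L\ge n(d-1)^2$.*

The first bound has the form of Olson's bound for iterated sumsets [20]. Its factor $3/2$ at $L=1$ is attained when $s=t$, by a mixture of two basis states.

Linear dependence on $n$ is necessary in the second statement. The uniform mixture of the binary strings of weight at most one has a mean state of full rank, whereas $\boxtimes_L\rho$ is supported on strings of weight at most $L+1$.

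Since convolution commutes with partial traces, Theorem 7 also applies to each reduced state. It is thus a quantitative counterpart, for the max-entropy, of the monotonicity of entanglement entropy in [5].

## IV. Conclusion and Discussion

Stabilizer bases are extremal for the max-entropy of quantum convolution in two senses. States diagonal in such a basis attain the minimal output rank. In addition, every output whose rank is below the sum of the input ranks has its support spanned by vectors of such a basis.

We have not classified the boundary case $\operatorname{Rank}(\rho\boxtimes\sigma)=k+l$. Proposition 5 suggests that the examples without Pauli symmetry come from curves of genus one. We do not know whether they require $n=1$ or the congruence $kt^2\equiv ls^2$. Inverse theorems at the corresponding level are known for maximum distance separable codes [21], but the codes used here need not be of that type.

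Two further problems are to improve the exponent in Theorem 6 and to find a version of Theorem 2 that tolerates small eigenvalues. The latter could lead to sharp lower bounds on the growth of the von Neumann entropy.

## Appendix A: Extremality of stabilizer bases for the max-entropy

We first allow any prime $d$ and any number of inputs. For $d=2$, the single-qubit Pauli operators are $w(p,q)=i^{-pq}Z^pX^q$. In every case, $w(x)w(y)=\omega^{[x,y]}w(y)w(x)$, and this product is a phase times $w(x+y)$.

Let $c_1,\dots,c_m\in\mathbb Z_d$ be nonzero, and let $U$ be a unitary on $(\mathbb C^N)^{\otimes m}$ such that
$$U^\dagger(w(x)\otimes \mathbb 1)U=\varepsilon(x)\,w(c_1x)\otimes\cdots\otimes w(c_mx)\qquad(x\in V),\tag{A1}$$
where $|\varepsilon(x)|=1$. We call
$$\tau=\operatorname{Tr}_{2,\dots,m}\big[U(\rho_1\otimes\cdots\otimes\rho_m)U^\dagger\big]$$
a *convolution with weights* $c_1,\dots,c_m$. Its support depends only on the supports of the inputs.

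Checking (A1) on the $X$ and $Z$ operators shows that the beam splitter has weights $(s,t)$ and $\varepsilon=1$. The qubit convolution of [18] has $m$ odd and all weights equal to $1$.

A *code* is a subspace of the algebra $\mathbb C^V$ of functions on phase space. The product $\mathcal A\mathcal B$ of two codes is the span of the pointwise products of their elements. A code has *full support* if its elements have no common zero. Such a code is spanned by nowhere vanishing functions, because its other elements lie in finitely many proper subspaces. Multiplying by a code of full support therefore cannot decrease dimension.

The *multiplier algebra* of a code is $\operatorname{Mul}(\mathcal A)=\{h\in\mathbb C^V:h\mathcal A\subseteq\mathcal A\}$. Mirandola and Zémor [13, Theorem 3.3] proved, over any field, that nonzero codes satisfy
$$\dim\mathcal A\mathcal B\ \ge\ \dim\mathcal A+\dim\mathcal B-\dim\operatorname{Mul}(\mathcal A\mathcal B).\tag{A2}$$

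The characters of $V$ are $\chi_y(x)=\omega^{[x,y]}$. For $T\subseteq V$, write $\mathcal X_T=\operatorname{span}\{\chi_y:y\in T\}$. Then $\dim\mathcal X_T=|T|$ and $\mathcal X_T\mathcal X_{T'}=\mathcal X_{T+T'}$. Every translation-invariant code is of the form $\mathcal X_T$.

To a nonzero subspace $E\subseteq\mathbb C^N$ and a nonzero $c\in\mathbb Z_d$, we associate the code of matrix coefficients
$$\mathcal C_c(E)=\operatorname{span}\{\,x\mapsto\langle v|w(cx)|e\rangle:\ v\in\mathbb C^N,\ e\in E\,\}.$$

**Lemma 8 (Supports as codes).**

(i) *The code $\mathcal C_c(E)$ has full support and dimension $N\dim E$. The map $E\mapsto\mathcal C_c(E)$ is injective and preserves sums.*

(ii) *We have $\chi_y\,\mathcal C_c(E)=\mathcal C_c(w(y/c)E)$. Hence $\mathcal X_H\,\mathcal C_c(E)=\mathcal C_c(HE)$ for every subspace $H\le V$.*

(iii) *The translation $f\mapsto f(\cdot+u)$ maps $\mathcal C_c(E)$ onto $\varphi\,\mathcal C_c(E)$ for a nowhere vanishing function $\varphi$. For odd $d$, one can take $\varphi=\chi_{c^2u/2}$.*

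(iv) *If $\tau$ is a convolution with weights $c_i$ of states with supports $E_i$, then*
$$\mathcal C_1(\operatorname{supp}\tau)=\varepsilon\;\mathcal C_{c_1}(E_1)\cdots\mathcal C_{c_m}(E_m).$$

*Proof.* (i) The map sending an operator $O$ to the function $x\mapsto\operatorname{Tr}[O\,w(cx)]$ is a linear bijection onto $\mathbb C^V$. The code $\mathcal C_c(E)$ is the image of the operators with range in $E$. This gives the dimension, the injectivity and the statement about sums. The support is full because $w(cx)e\ne0$ for $e\ne0$.

(ii) The commutation relation gives
$$\langle v|w(cx)w(y/c)|e\rangle=\chi_y(x)\,\langle v|w(y/c)\,w(cx)|e\rangle .$$
The factor $w(y/c)$ on the right can be absorbed into the arbitrary vector $v$.

(iii) Write $w(cx+cu)=\varphi(x)\,w(cu)\,w(cx)$, and absorb $w(cu)$ into $v$. For odd $d$, the phase is $\varphi(x)=\omega^{c^2[x,u]/2}$.

(iv) By (A1), the right side is spanned by the functions
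$$x\mapsto\langle v'|(w(x)\otimes \mathbb 1)U|e\rangle,$$
with $v'\in(\mathbb C^N)^{\otimes m}$ and $e\in E_1\otimes\cdots\otimes E_m$. It is enough to take $v'=v\otimes v''$, with $v$ in the first factor. The function then becomes $x\mapsto\langle v|w(x)|g\rangle$, where $g=(\mathbb 1\otimes\langle v''|)Ue$. These vectors $g$ span the support of $\tau$. ∎

**Theorem 9 (Restatement of Theorem 1, for $m$ inputs).** *Let $d$ be prime, let $\tau$ be a convolution of $\rho_1,\dots,\rho_m$, and let $H=\operatorname{Sym}(\tau)$. Then*
$$\operatorname{Rank}(\tau)\ge\sum_{i=1}^m\operatorname{Rank}\big((\rho_i)_H\big)-(m-1)\frac{|H|}{N}.$$
*The convolution of the states $(\rho_i)_H$ has the same support as $\tau$.*

*Proof.* Let $E_i=\operatorname{supp}\rho_i$ and $\mathcal C=\mathcal C_1(\operatorname{supp}\tau)$. We first compute $\operatorname{Mul}(\mathcal C)$.

Suppose $h\mathcal C\subseteq\mathcal C$. Translating this inclusion and using Lemma 8(iii), we get $h(\cdot+u)\,\varphi\,\mathcal C\subseteq\varphi\,\mathcal C$. Dividing by $\varphi$ shows that $h(\cdot+u)$ is again a multiplier. Thus $\operatorname{Mul}(\mathcal C)$ is translation invariant, and so it is spanned by characters. By Lemma 8(i) and (ii), $\chi_y$ is a multiplier exactly when $y\in H$. Hence
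$$\operatorname{Mul}(\mathcal C)=\mathcal X_H .$$

Put $\mathcal A_i=\mathcal X_H\,\mathcal C_{c_i}(E_i)=\mathcal C_{c_i}(HE_i)$. By Lemma 8(iv),
$$\varepsilon\,\mathcal A_1\cdots\mathcal A_m=\mathcal X_H\,\mathcal C=\mathcal C .$$
The left side is the code of the convolution of the twirled states. This proves the statement about supports.

A multiplier of a partial product $\mathcal A_1\cdots\mathcal A_j$ is also a multiplier of $\mathcal C$. Applying (A2) successively $m-1$ times therefore gives
$$\dim\mathcal C\ge\sum_i\dim\mathcal A_i-(m-1)|H| .$$
Now divide by $N$ and use Lemma 8(i). ∎

For a subspace $H\le V$, let $R=H\cap H^\perp$, and define integers $r,a,\nu$ by
$$\dim R=r,\qquad\dim H=2a+r,\qquad\nu=n-a-r .\tag{A3}$$
Then $|H|/N=d^{a-\nu}$.

**Lemma 10 (Divisibility).** *We have $\nu\ge0$, and $H$ contains a Lagrangian subspace iff $\nu=0$. Every subspace of $\mathbb C^N$ that is invariant under $w(H)$ has dimension divisible by $d^a$.*

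*Proof.* Write $H=R\oplus H'$. The form is nondegenerate on $H'$, which has dimension $2a$. The maximal isotropic subspaces of $H$ therefore have dimension $a+r$. This proves the first statement.

The span of $w(H')$ is a unital $*$-algebra of dimension $d^{2a}$ with trivial center. It is thus isomorphic to the algebra of $d^a\times d^a$ matrices, whose modules have dimension divisible by $d^a$. ∎

*Proof of Theorem 2.* Let $H=\operatorname{Sym}(\rho\boxtimes\sigma)$, and use the notation (A3). By Lemma 10, the integer
$$\Delta=\operatorname{Rank}(\rho_H)+\operatorname{Rank}(\sigma_H)-\operatorname{Rank}(\rho\boxtimes\sigma)$$
is divisible by $d^a$. It is positive by hypothesis, and it is at most $d^{a-\nu}$ by Theorem 1. Hence $\nu=0$, and $H$ contains a Lagrangian subspace $\Lambda$.

The support of $\rho_\Lambda\boxtimes\sigma_\Lambda$ lies between the supports of $\rho\boxtimes\sigma$ and $\rho_H\boxtimes\sigma_H$. By Theorem 1, all three are equal. The twirl by $\Lambda$ is complete dephasing in the basis $\{|c\rangle_\Lambda\}$. Thus $\rho_\Lambda$ and $\sigma_\Lambda$ are mixtures, with positive weights, of the basis states labeled by $A$ and by $B$.

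The characteristic function of $|c\rangle_\Lambda$ is $\omega^{[c,x]}\mathbf 1_\Lambda(x)$. Consequently, the convolution of the basis states with labels $c$ and $c'$ is the basis state with label $sc+tc'$. The theorem follows by bilinearity. ∎

**Proposition 11 (Restatement of Proposition 3, for $m$ inputs).** *For any convolution as in (A1), the minimal output rank over inputs of ranks $k_1,\dots,k_m$ is*
$$\min_{0\le j\le n}d^j\Big(\sum_{i=1}^m\lceil k_i/d^j\rceil-m+1\Big).$$

*Proof.* Let $H=\operatorname{Sym}(\tau)$. By Lemma 10, $\operatorname{Rank}((\rho_i)_H)\ge d^a\lceil k_i/d^a\rceil$ and $|H|/N\le d^a$. Theorem 9 then bounds $\operatorname{Rank}(\tau)$ from below by the term with $j=a$.

For the converse, apply (A1) to the $Z$-type operators. It shows that computational basis states with labels $b_i$ are mapped to the basis state with label $b_0+\sum_ic_ib_i$, for a fixed $b_0$.

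Identify $\mathbb Z_d^n$ with $\{0,\dots,N-1\}$ through base-$d$ digits. The group sum of several elements is then at most their sum as integers. Let $\rho_i$ be the uniform mixture over the set $A_i$ defined by $c_iA_i=\{0,\dots,k_i-1\}$.

Deleting the last $j$ digits is a homomorphism with kernel of size $d^j$. It maps $c_iA_i$ onto $\{0,\dots,\lceil k_i/d^j\rceil-1\}$. Hence it maps $\sum_ic_iA_i$ into a set of size $\sum_i\lceil k_i/d^j\rceil-m+1$. The output rank is therefore at most each term of the minimum. ∎

*Proof of Proposition 4.* The inequality is Proposition 3 for $n=1$.

Suppose that equality holds, with $k,l\ge2$ and $k+l<d$. Theorem 2 gives sets $A$ and $B$ with $|A|\ge k$, $|B|\ge l$, and
$$|sA+tB|=k+l-1\le d-2 .$$
The Cauchy–Davenport inequality $|sA+tB|\ge\min\{d,|A|+|B|-1\}$ forces $|A|=k$ and $|B|=l$. So the two supports are spanned by the corresponding basis vectors.

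Vosper's theorem [9] states that if $A',B'\subseteq\mathbb Z_d$ have at least two elements each and $|A'+B'|=|A'|+|B'|-1\le d-2$, then they are arithmetic progressions with a common difference. We apply it to $sA$ and $tB$. Conversely, two such progressions have a sumset of size $k+l-1$. ∎

*Proof of Proposition 5.* Let $E=\operatorname{span}\{e_j\}$ and $F=\operatorname{span}\{f_j\}$.

*Step 1: the inputs have ranks $k$ and $l$, and no Pauli symmetry.* As $\beta\to0$, the normalized vector $e_j$ tends to the normalized sum of the $|s^{-1}u\rangle$ over those $u\equiv j\pmod k$ of least absolute value. These integers lie in $[-k/2,k/2]$. There are at most $k+1\le d-1$ of them, and they are distinct modulo $d$.

The $k$ limit vectors are therefore orthonormal. Hence $\dim E=k$ for small $\beta$, and $E$ converges to their span $E_0$. The basis labels occurring in $E_0$ form a nonempty proper subset of $\mathbb Z_d$. No operator $w(p,q)$ with $q\ne0$ preserves $E_0$, so none preserves $E$ when $\beta$ is small.

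If $w(p,0)$ with $p\ne0$ preserved $E$, then $E$ would be spanned by $k$ computational basis vectors. This is impossible, because all $d$ amplitudes of $\sum_je_j$ are positive. The same arguments apply to $F$.

*Step 2: the output rank is at most $k+l$.* This step is the classical addition formula for theta functions [22]. The congruence in the hypothesis gives $k\equiv s^2(k+l)$ and $l\equiv t^2(k+l)$. Hence
$$U\,|s^{-1}u,\ t^{-1}v\rangle=\Big|\,u+v,\ \frac{kv-lu}{st(k+l)}\Big\rangle .$$
We also have the identity of real numbers
$$\frac{u^2}k+\frac{v^2}l=\frac{(u+v)^2}{k+l}+\frac{(kv-lu)^2}{kl(k+l)} .$$

In the expansion of $e_j\otimes f_{j'}$ given by (1), write $u=j+ki$ and $v=j'+l(i+h)$ with $i,h\in\mathbb Z$. Then $kv-lu=kj'-lj+klh=:D_h$ does not depend on $i$, while $u+v=j+j'+lh+(k+l)i$. Summing first over $i$ gives
$$U(e_j\otimes f_{j'})=\sum_{h\in\mathbb Z}\beta^{D_h^2/(kl(k+l))}\;g_{j+j'+lh}\otimes\Big|\frac{D_h}{st(k+l)}\Big\rangle,$$
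where
$$g_b=\sum_{z\equiv b\ (\mathrm{mod}\ k+l)}\beta^{z^2/(k+l)}|z\rangle .$$
All sums converge absolutely. The output support thus lies in the span of the $k+l$ vectors $g_b$.

*Step 3: conclusion.* Let $H=\operatorname{Sym}(\rho\boxtimes\sigma)$. The output support is a proper nonzero subspace, so $H\ne V$. If $H$ were a line, Step 1 and Theorem 1 would give an output rank of at least $(k+1)+(l+1)-1$, contrary to Step 2. Hence $H=\{0\}$. Theorem 1 now bounds the output rank from below by $k+l-1/d$, so it equals $k+l$. ∎

## Appendix B: States with slow rank growth

From now on, $d$ is odd and the convolution is the beam splitter. Let $\rho$ have support $E$ and rank $k$, and suppose that $\operatorname{Rank}(\rho\boxtimes\rho)\le Kk$. Put $\mathcal A=\mathcal C_s(E)$ and $\mathcal B=\mathcal C_t(E)$. By Lemma 8, both have dimension $Nk$, and $\dim\mathcal A\mathcal B\le KNk$.

The next lemma follows Petridis's argument [23], whose linear form appears in [24]. Since $\mathbb C^V$ has zero divisors, we use translations to obtain a minimizer of full support.

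**Lemma 12 (Plünnecke inequality).** *For every $h\ge1$, we have $\dim\mathcal B^h\le K^hNk$.*

*Proof.* Let $\kappa\le K$ be the minimum of $\dim\mathcal P\mathcal B/\dim\mathcal P$ over nonzero subspaces $\mathcal P\subseteq\mathcal A$. The sum of two minimizers is a minimizer, because
$$\dim(\mathcal P+\mathcal P')\mathcal B\le\dim\mathcal P\mathcal B+\dim\mathcal P'\mathcal B-\dim(\mathcal P\cap\mathcal P')\mathcal B\le\kappa\dim(\mathcal P+\mathcal P').$$
By Lemma 8(iii), applied to both $\mathcal A$ and $\mathcal B$, the maps $f\mapsto\chi_{-s^2u/2}\,f(\cdot+u)$ send minimizers to minimizers. Summing the images of one minimizer over $u\in V$, we obtain a minimizer $\mathcal P$ of full support.

We claim that $\dim\mathcal P\mathcal B\mathcal D\le\kappa\dim\mathcal P\mathcal D$ for every code $\mathcal D$ of full support. Choose a basis $g_1,g_2,\dots$ of $\mathcal D$ consisting of nowhere vanishing functions. Let $\mathcal D_j$ be the span of the first $j$ of them, and let
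$$\mathcal P_j=\{f\in\mathcal P:\ g_jf\in\mathcal P\mathcal D_{j-1}\}.$$
Then $\dim\mathcal P\mathcal D_j-\dim\mathcal P\mathcal D_{j-1}=\dim\mathcal P-\dim\mathcal P_j$. Since $g_j\mathcal P_j\mathcal B\subseteq\mathcal P\mathcal B\mathcal D_{j-1}$, we also have
$$\dim\mathcal P\mathcal B\mathcal D_j-\dim\mathcal P\mathcal B\mathcal D_{j-1}\le\dim\mathcal P\mathcal B-\dim\mathcal P_j\mathcal B\le\kappa(\dim\mathcal P-\dim\mathcal P_j).$$
Summing over $j$ proves the claim.

Applying the claim to the powers of $\mathcal B$ gives $\dim\mathcal P\mathcal B^h\le K^hNk$. Finally, $\dim\mathcal B^h\le\dim\mathcal P\mathcal B^h$ because $\mathcal P$ has full support. ∎

We use the polynomial Freiman–Ruzsa theorem in the following form [16, Theorem 1.1]. If a nonempty set $T\subseteq V$ satisfies $|T+T|\le K'|T|$, then $T$ is covered by $(2K')^{O(d^3)}$ cosets of a subspace of size at most $|T|$.

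*Proof of Theorem 6.* By Lemma 8(iii), translation multiplies $\mathcal B^d$ by the $d$th power of a character, which is $1$. Thus $\mathcal B^d=\mathcal X_T$ for a set $T\subseteq V$. We have $|T|\ge\dim\mathcal B=Nk$, and Lemma 12 gives
$$|T+T|=\dim\mathcal B^{2d}\le K^{2d}|T| .$$
Hence $T$ is covered by $M\le(2K)^{O(d^4)}$ cosets of a subspace $H$ with $|H|\le|T|$. One of these cosets contains a subset $T'\subseteq T$ of size at least $|T|/M$. In particular,
$$|H|\ge Nk/M .\tag{B1}$$

We next bound $\dim HE$ by Ruzsa's covering argument [7]. Choose a maximal set $Y\subseteq H$ such that the translates $y+T'$, for $y\in Y$, are disjoint. They lie in one coset of $H$, so $|Y|\le|H|/|T'|\le M$. By maximality, $H\subseteq Y+T-T$.

Since $y-y'=y+(d-1)y'$, every element of $T-T$ is a sum of $d$ elements of $T$. Therefore $\mathcal X_{T-T}\subseteq\mathcal B^{d^2}$. Lemmas 8 and 12 now give
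$$\dim HE=\frac1N\dim\mathcal X_H\mathcal B\le\frac MN\dim\mathcal B^{d^2+1}\le M_1k,\qquad M_1:=MK^{d^2+1}.\tag{B2}$$

It remains to pass from $H$ to a stabilizer code. Use the notation (A3), and let $I$ be a maximal isotropic subspace of $H^\perp$. The space $H^\perp$ has dimension $2\nu+r$ and radical $R$. So $R\subseteq I$ and $\dim I=r+\nu=n-a$.

We have $H+I\subseteq I^\perp$ and $H\cap I=R$. Counting dimensions gives $I^\perp=H+I$, which is a union of $d^\nu$ cosets of $H$. By (B2), $\dim I^\perp E\le d^\nu M_1k$.

The operators $w(I^\perp)$ span the commutant of $w(I)$. Hence $I^\perp E$ is a direct sum of joint eigenspaces of $w(I)$, each of dimension $d^a$. It contains $E$, and the number of summands is at most
$$d^{\nu-a}M_1k=\frac{Nk}{|H|}\,M_1\le MM_1,$$
by (B1).

If $d^a\le k$, we are done. Otherwise, enlarge $I$ to an isotropic subspace whose codes have dimension equal to the largest power of $d$ not exceeding $k$. Lemma 10 and (B2) give $d^a\le M_1k$, so each old code splits into at most $dM_1$ new ones. The total number is at most $dMM_1^2\le(2K)^{O(d^4)}$. ∎

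## Appendix C: Growth of the max-entropy under repeated convolution

*Proof of Theorem 7.* Let $E=\operatorname{supp}\rho$ and $\tau=\boxtimes_L\rho$. The state $\tau$ is a convolution of $L+1$ copies of $\rho$, with $\varepsilon=1$ and weights $s^L$ and $ts^i$ for $0\le i<L$. Its characteristic function is the corresponding product of dilates of $\Xi_\rho$. Thus $G_\tau=G_\rho$, and
$$\operatorname{Rank}(\tau)\le N/|G_\rho|=\operatorname{Rank}(\mathcal M(\rho)).\tag{C1}$$

*Growth.* Let $H=\operatorname{Sym}(\tau)$ and $h=\dim HE$, and use the notation (A3). If $h\ge2|H|/N$, then Theorem 9 gives
$$\operatorname{Rank}(\tau)\ge(L+1)h-\frac{Lh}2\ge\Big(1+\frac L2\Big)\operatorname{Rank}(\rho).$$

Otherwise $h<2d^a$, so $h=d^a$ by Lemma 10. The operators $w(R)$ commute with $w(H)$. Their joint eigenspaces in $HE$ are therefore invariant under $w(H)$, and by Lemma 10 there is only one. Hence $R\subseteq G_\rho$.

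Also $d^a=h<2d^{a-\nu}$ forces $\nu=0$. It follows that
$$\operatorname{Rank}(\mathcal M(\rho))\le N/d^r=d^a\le\operatorname{Rank}(\tau),$$
where the last step is Lemma 10 applied to $\operatorname{supp}\tau$.

*Termination.* Let $e$ be the multiplicative order of $s^2$ in $\mathbb Z_d$. Since $t\ne0$, we have $2\le e\le(d-1)/2$, and hence $\sum_{i=0}^{e-1}(ts^i)^2=0$. By Lemma 8(iii), the code
$$\mathcal D=\prod_{i=0}^{e-1}\mathcal C_{ts^i}(E)$$
is translation invariant. Write $\mathcal D=\mathcal X_T$. Because $s^e=\pm1$, each subsequent block of $e$ factors $\mathcal C_{ts^i}(E)$ has product $\mathcal X_T$ or $\mathcal X_{-T}$.

Let $W$ be the span of $T-T$. We claim that $W^\perp\subseteq G_\rho$. If $z\in W^\perp$, then $\chi_y(z)$ has the same value for all $y\in T$. So there is a scalar $\lambda$ with $f(z)=\lambda f(0)$ for all $f\in\mathcal D$.

Fix a nowhere vanishing function in each factor of $\mathcal D$ other than the first. We obtain a scalar $\lambda'$ with $f(z)=\lambda'f(0)$ for all $f\in\mathcal C_t(E)$. This says that $w(tz)$ acts on $E$ as $\lambda'$, and proves the claim. Consequently, $|W|\ge N^2/|G_\rho|$.

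Choose a basis $y_1,\dots,y_b$ of $W$ from $T-T$, where $b\le2n$. For each $j$, both $T$ and $-T$ contain a translate of $\{0,y_j\}$. Using $d-1$ blocks for each $y_j$, we see that the sum of $b(d-1)$ sets $\pm T$ contains a coset of $W$.

These blocks use $b(d-1)e\le n(d-1)^2$ factors. If $L\ge n(d-1)^2$, they all occur in the product that represents $\mathcal C_1(\operatorname{supp}\tau)$ in Lemma 8(iv). The remaining factors have full support, so
$$N\operatorname{Rank}(\tau)\ge|W|\ge N^2/|G_\rho| .$$
Together with (C1), this gives $\operatorname{Rank}(\tau)=\operatorname{Rank}(\mathcal M(\rho))$. ∎
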